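# Distributed Approximate Projection onto Intersections of Simplices with Bounded Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection onto one simplex can be distributed by letting each core discard the entries that vanish in its local projection. This rule fails once two simplices overlap. We show that independent screening remains possible, with arbitrarily small loss. Suppose that the simplices are given by inequalities with a common budget, and that each variable lies in at most $r$ of them. The $n$ entries of an arbitrary input are split at random among $k$ cores, which share a random seed and read their entries in random order. Suppose also that the projection has at most $s$ nonzeros, with $s$ given. For fixed $k,r,\epsilon$, each core makes one pass, exchanges no messages, and stores $s\operatorname{polylog}n$ words. Projecting the surviving entries attains, in expectation, $1-\epsilon$ times the optimal decrease in squared distance relative to the origin. This yields a one-pass $(1-\epsilon)$-approximation, in near-linear memory, for weighted fractional matching in bounded-rank hypergraphs whose edges arrive in random order. Our bounds concern memory and communication: local running time is exponential in $s$. With unbounded overlap, independent screening that keeps $o(n)$ entries cannot guarantee a ratio above $\frac12+\frac1{2k}$.

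## 1 Introduction

Let $d\in\mathbb R^n$ and $b>0$. We study the projection

$$v^*:=\operatorname{argmin}_{v\in P}\|v-d\|_2,\qquad P:=\{v\ge0\mid Av\le b\mathbf 1\},\tag{1}$$

where $A$ is a nonnegative integer $m\times n$ matrix whose columns $a_i$ have sums between $1$ and $r$. Each row describes a solid, possibly weighted, simplex, and $r$ limits the overlap. Problem (1) maximizes the *gain*

$$g(v):=d^Tv-\tfrac12\|v\|^2=\tfrac12\left(\|d\|^2-\|d-v\|^2\right).$$

Write $F^*:=g(v^*)$, and let $F_s$ be the largest gain of a point of $P$ with at most $s$ nonzeros.

### 1.1 Applications

The case $r=2$ includes projection onto the doubly substochastic matrices, which is a quadratically regularized assignment problem. Larger $r$ covers multi-index assignment and intersections of $\ell_1$ balls on overlapping groups. As $b\to0$, problem (1) approaches a column-sparse packing linear program, such as fractional hypergraph matching.

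### 1.2 Contributions

Dai and Chen (2022) observed that, for one simplex, an entry that vanishes in the projection of a subvector also vanishes in the full projection. Each core can therefore screen its own entries, and only the survivors need to be gathered. They prove that few entries survive on i.i.d. uniform inputs.

We ask whether this architecture depends on having a single constraint and a random input. Our main result, Theorem 10, shows that it needs neither if a small loss is allowed. For fixed $k,r,\epsilon$, a random partition and a random reading order, each core reduces its share of any input to $O(s\log^{2^r+4}n)$ entries. The survivors support expected gain at least $(1-\epsilon)F_s$. The difficulty is that the usefulness of an entry can depend on chains of entries held by other cores.

The closest work concerns matching in graphs. Assadi and Khanna (2017) and Assadi et al. (2019) obtain constant factors under random partitions, and Azarmehr and Behnezhad (2023) obtain almost $5/6$ for two parties with one-way communication. For a random-order stream, Bernstein (2020) obtains almost $2/3$, and Farhadi et al. (2026) recently reached $1-\epsilon$. We claim nothing new for graph matching. Our contribution is the treatment of every fixed $r$, where augmenting paths are unavailable, and of the projection objective. Random-order methods for general packing programs reach $1-\epsilon$ when each variable consumes a small fraction of each budget (Kesselheim et al. 2014). Here one variable may consume an entire budget.

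Several ingredients are borrowed. Our filter adapts the sparsification lemma of Impagliazzo et al. (2001), including its branching order and counting argument. Weight doubling is due to Clarkson (1995) and was applied to matching by Assadi (2024). Training on a prefix follows Bernstein (2020). Other sources are credited where they are used.

Section 2 develops the serial tools. Section 3 presents the distributed method and its limits, Section 4 gives extensions, and Section 5 concludes. Proofs are in Appendix A.

## 2 Background and Serial Algorithms

In this section the input is *normalized*: $d\in[0,1]^n$ and $b\le1$. Throughout, $n\ge2$ and $\epsilon=1/q$ for an integer $q\ge4$. A *$\delta$-sample* $X_\delta$ of a list $X$ contains each member independently with probability $\delta$. A word holds an index or a number.

### 2.1 Properties of the Projection

A *column* is a vector $a\in\mathbb Z_{\ge0}^m$ of size $|a|:=\sum_ja_j\in[1,r]$. An *item* is a pair $(a_i,d_i)$ consisting of a column and a value in $[0,1]$. There are two kinds:

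- an *entry* has gain $d_ix_i-x_i^2/2$;
- a *bound* has gain $d_ix_i$.

An *instance* $X$ is a finite list of items. Its value $F(X)$ is the maximum total gain subject to $x\ge0$ and $\sum_ia_ix_i\le b\mathbf 1$. A vector $y$ *satisfies* item $i$ if $a_i^Ty\ge d_i$.

**Proposition 1.**

(a) Every feasible $x$ has $x_i\le1$ and $\sum_ix_i\le m$. Lowering a nonnegative coordinate by $t$, to a nonnegative value, costs at most $t$ in gain.

(b) $F(X)$ is the minimum of
$$b\mathbf 1^Ty+\tfrac12\sum_{\text{entries }i}(d_i-a_i^Ty)_+^2$$
over those $y\in[0,1]^m$ that satisfy the bounds of $X$. If $\tau$ is a minimizer, each entry has optimal value $x_i=(d_i-a_i^T\tau)_+$.

(c) For any input, normalized or not, $\frac12\|v-v^*\|^2\le F^*-g(v)$ for all $v\in P$.

Thus the scalar pivot of simplex projection becomes a *pivot vector* $\tau$, and a bound acts as a lower bound on a sum of pivots. For a set $T$ of bounds, define

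$$\ell_T(a):=\max\Big\{\sum_ht_h\ \Big|\ (z_h,t_h)\in T,\ \sum_hz_h\le a\Big\},$$

where repetitions and the empty sum are allowed. We say that $T$ *screens* item $i$ if $\ell_T(a_i)\ge d_i$. A *grid vector* is an element of $\{0,\epsilon,2\epsilon,\dots,1\}^m$.

**Lemma 2.** Let $x$ be optimal for an instance $X$.

(a) For every $B\subseteq X$ and every set $T$ of bounds,
$$F(B\cup T)\ge F(X)-\sum\{x_i\mid i\in X\setminus B,\ T\text{ does not screen }i\}.$$

(b) There is a set $H(X)\subseteq X$ of at most $qm$ items with the following property. For each $Y\subseteq X$, some grid vector $y$ satisfies all items of $Y$, and
$$F(X\cup T)\le F(X)+2\epsilon m+|Y\cap H(X)|$$
for every set $T$ of bounds satisfied by $y$.

### 2.2 Filters

The Filter of Condat (2016) maintains a lower bound on one pivot. We maintain lower bounds on sums of pivots. When many recorded sums share a part, an advice bit decides whether to strengthen the shared part or all of the remainders.

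Write $\ell=\ell_T$. To *raise* a column $a$ is to add the bound $(a,\ell(a)+\epsilon)$ to $T$. A column $a$ of size at least two is *live* if $\ell(a)>\ell(z)+\ell(a-z)$ for every column $z\le a$ with $z\ne a$. For $1\le|z|<p\le r$, the pair $(z,p)$ is *crowded* if at least $\theta_{p-|z|}$ live columns $a\ge z$ have size $p$.

> **Algorithm 1: Filter**
>
> **Input:** a list $Y$ of items, a bit string $\sigma$.
>
> 1. Set $T:=\emptyset$.
> 2. For each $i\in Y$ in order, if $T$ does not screen $i$, raise $a_i$. Then, while a crowded pair exists:
>    - Choose a crowded $(z,p)$ with $p$ least and then $|z|$ greatest, breaking ties by a fixed rule.
>    - Read the next bit of $\sigma$. On 0, raise $z$. On 1, raise $a-z$ for all currently live $a\ge z$ of size $p$.
> 3. Return $T_\sigma:=T$.

**Proposition 3.** For every $\eta\in(0,1]$ there are thresholds $\theta_p$, an integer $K=O_{r,q}(\eta^{-2^r})$, and a set $\Sigma$ of at most $e^{\eta m}$ strings such that:

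(a) $|T_\sigma|\le Km$ for all $Y$ and all $\sigma\in\Sigma$.

(b) If a grid vector $y$ satisfies all items of $Y$, then $y$ satisfies $T_\sigma$ for some $\sigma\in\Sigma$.

(c) Let $Y$ contain each item $i$ of a fixed list $X$ independently with probability $p_i$. With probability at least $1-e^{-m}$, every $\sigma\in\Sigma$ has
$$\sum\{p_i\mid i\in X,\ T_\sigma\text{ does not screen }i\}\le6Km.$$

### 2.3 Estimating the Gain from a Sample

To choose among the filters, a core must evaluate instances of which it sees only a sample. We first treat instances with $O(m)$ items. The proof combines the locality of packing programs (Kuhn et al. 2016), sampling of local statistics (Monemizadeh et al. 2017), and extrapolation in the spirit of Good and Toulmin (1956).

**Proposition 4.** For all $r,\epsilon,\Delta$ and $\delta\in(0,1]$ there are $c>0$ and an estimator $\hat F$ such that every instance with at most $\Delta m$ items satisfies
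$$\Pr\big(|\hat F(X_\delta)-F(X)|>\epsilon m\big)\le2e^{-cm}.$$

Proposition 4 cannot be applied directly to all the sets $T_\sigma$. A union bound needs $\eta<c$, but decreasing $\eta$ enlarges $T_\sigma$ and so decreases $c$. Algorithm 2 breaks this circle by testing only bounds whose columns were found in earlier phases.

> **Algorithm 2: Estimate**
>
> **Input:** a $\delta$-sample of an instance $X$.
>
> 1. Set $J:=2^rq$, $\delta':=\min\{\delta/(2J),\epsilon^2/2\}$ and $B:=Q:=\emptyset$. Generate independent $\delta'$-samples $Y_1,Y_1',\dots,Y_J,Y_J'$ of $X$.
> 2. For $t=1,\dots,J$:
>    - For each $\sigma\in\Sigma_t$, set $T_\sigma:=\mathrm{Filter}(Y_t,\sigma)$. Let $T_\sigma^Q$ contain the strongest bound of $T_\sigma$, if any, on each column in $Q$.
>    - Estimate each $F(B\cup T_\sigma^Q)$ by Proposition 4, using $Y_t'\cap B$ and a fresh $\delta'$-sample of $T_\sigma^Q$. Let $\sigma$ attain the least estimate $e_t$.
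>    - Add to $B$ the items of $X$ not screened by $T_\sigma$. Add to $Q$ the columns of $T_\sigma$.
> 3. Return $\max_te_t$.

The families $\Sigma_t$ are specified in the proof. The set $B$ is represented implicitly by the chosen sets $T_\sigma$, so the memory is $O(|X_\delta|+m)$ words.

**Theorem 5.** There are $C,c>0$, depending only on $r,\epsilon,\delta$, such that on every instance, of any size, Algorithm 2 is within $4\epsilon m$ of $F(X)$ with probability at least $1-Ce^{-cm}$.

## 3 Parallel Algorithms

Each entry, with its index and column, is sent independently to one of $k$ cores chosen uniformly at random. A core knows the scalar parameters and how many entries it owns. It reads them once, in uniformly random order, and keeps some of them. The cores share a random seed but exchange no messages. The output $\hat v$ solves (1) with all discarded variables fixed to zero. Implied constants may depend on $k,r,\epsilon$.

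### 3.1 Local Projection

The rule of Dai and Chen keeps the support of each local projection. Consider $d=(1,2,3)$ with constraints $v_1+v_2\le1$ and $v_2+v_3\le1$. Then $v^*=(1,0,1)$, but a core holding only the first two entries computes $(0,1)$ and discards the first.

The rule still retains half of the gain. This follows from the consistency argument of Barbosa et al. (2015); see Kapralov et al. (2021) for a matching analogue.

**Proposition 6.** Suppose that the restriction of (1) to each subset of entries has unique Lagrange multipliers. Then local projection gives $E\,g(\hat v)\ge F^*/2$, for all $k$ and $r$.

When $k$ is large and $r$ is unrestricted, no method that discards most entries does much better.

**Proposition 7.** For all $k,\epsilon$ there is $c>0$ such that the following holds. For any method in which each core keeps at most $cn$ entries, there is an input with a 0/1 matrix, $O(\log n)$ rows and a 2-sparse projection on which $E\,g(\hat v)\le(\frac12+\frac1{2k}+\epsilon)F^*$.

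### 3.2 Distributed Screening

Assume again that the input is normalized. By generating order statistics one at a time, a core can give its entries independent uniform arrival times in $[0,1]$. A *window of rate $p$* starting at time $t$ has length $p(k-t)$. Given the core's history, each entry that it has not yet seen arrives in this window independently with probability $p$.

Each entry has an independent uniform label $\xi_i\in[0,1]$, drawn by its owner on arrival. Set $L:=\lceil\log_2n\rceil$ and $\delta:=\epsilon^3/(8k)$. Take $c\le1$ from Theorem 5, and take $\Sigma$ from Proposition 3 with $\eta:=c/(2L)$.

A core stores a list of sets of bounds. If $c_i$ of these sets fail to screen entry $i$, its current *weight* is $w_i:=\min\{1,2^{c_i-L}\}$.

> **Algorithm 3: Distributed Screening (one core)**
>
> Throughout the pass, keep each arriving entry with $\xi_i\le w_i$. Begin with $2q$ training phases, each as follows.
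>
> 1. Read a window of rate $\delta$. Let $S$ be its entries of weight 1.
> 2. Repeat for $L$ rounds:
>    - Read a window of rate $\delta/L$. Let $Y$ be its entries with $\xi_i\le w_i<1$, ordered by index.
>    - For each $\sigma\in\Sigma$, set $T_\sigma:=\mathrm{Filter}(Y,\sigma)$. Apply Algorithm 2 to $S$ together with a fresh $\delta$-sample of $T_\sigma$.
>    - Store the set $T_\sigma$ with the least estimate.

The learned rule applies to all entries, including those of other cores. Let $R$ consist of the entries kept during training, together with all entries that the core has not seen when training ends and that have $\xi_i\le w_i$. The core keeps exactly the members of $R$ that it owns.

**Proposition 8.** There is a constant $C_0$ such that, if $m\ge C_0L$, then with probability at least $1-\epsilon$ the core uses $O(mL^{2^r+3})$ words and $F(R)\ge F^*-7\epsilon m$.

Different cores learn different sets $R$. However, strong concavity forces them to agree on most large coordinates, and one core's own sample can stand in for the small coordinates.

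**Theorem 9.** Fix $k,r,\epsilon$. For normalized inputs with at most $n$ entries, in the random model above, there is a method using $O(m\log^{2^r+3}n)$ words per core such that $E\,g(\hat v)\ge F^*-\epsilon m$.

### 3.3 Exploiting Sparsity

We now remove the normalization, make the error relative, and replace $m$ by $s$. We use the weight classes of Gupta and Peng (2013) and the vertex hashing of Assadi et al. (2015). Scale the input so that $b=1$, and put $\Lambda:=q^{q-1}$.

> **Algorithm 4: Sparse Distributed Screening**
>
> 1. Using the shared seed, choose a uniform residue modulo $q$. Discard entries with $d_i\le0$, and those whose level $\lfloor\log_qd_i\rfloor$ has this residue. Each run of $q-1$ remaining levels forms a group, with values in some interval $[\gamma/\Lambda,\gamma)$.
> 2. Abandon a group on seeing any value of at least $2rnq\gamma$. Process the groups concurrently, as follows.
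> 3. If $\gamma>q\Lambda$, rescale the group's values so that $\gamma=q\Lambda$.
> 4. Set $\nu:=\min\{1,\gamma\}$, $\kappa:=\max\{1,\lfloor\epsilon^2/\nu\rfloor\}$ and $\beta:=1/\kappa$. Split each row into $\kappa$ copies. Each entry independently picks a uniform copy of each of its rows.
> 5. For each power of two $m'\le2qs$, map the copies to $m'$ buckets by a shared universal hash function. Treat the buckets as rows with budget $\beta$. Normalize, run the method of Theorem 9 with a sufficiently small constant accuracy, and keep its survivors.

**Theorem 10.** Fix $k$, $r$ and $\epsilon>0$. Let $A$ be a nonnegative integer matrix with column sums in $[1,r]$, and let $b>0$, $d\in\mathbb R^n$ and $s\ge1$ be arbitrary. Under a random partition and random order, Algorithm 4 with a sufficiently large constant $q$ uses one pass and $O(s\log^{2^r+4}n)$ words per core, and
$$E\,g(\hat v)\ge(1-\epsilon)F_s.$$
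If $v^*$ has at most $s$ nonzeros, then $E\,g(\hat v)\ge(1-\epsilon)F^*$ and $E\|\hat v-v^*\|^2\le2\epsilon F^*$.

The number of survivors is optimal up to logarithmic factors: if $A=I$ and $d$ has $s$ equal positive values, then $(1-\epsilon)s$ entries must survive in expectation. The enumeration of advice strings takes time exponential in $s$.

### 3.4 Summary of Results

| Constraints | Method | Expected fraction of the gain |
|---|---|---|
| One simplex | Local projection (Dai and Chen) | $1$ |
| Any overlap, unique multipliers | Local projection | at least $\frac12$ |
| Overlap $O(\log n)$, fixed $k$ | Any, keeping $o(n)$ entries | at most $\frac12+\frac1{2k}+\epsilon$ in the worst case |
| Fixed $r$ and $k$, $s$-sparse $v^*$ | Algorithm 4 | at least $1-\epsilon$ |

Two further limitations are already known for bipartite matching. Under adversarial partitions, messages of size $m\operatorname{polylog}m$ cannot beat $2/3$ (Goel et al. 2012). In random-order streams with near-linear memory, the dependence on $1/\epsilon$ cannot be polynomial (Assadi and Behnezhad 2021).

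## 4 Parallelization for Extensions

### 4.1 Intersections of $\ell_1$ Balls

To project onto $\{v\mid A|v|\le b\mathbf 1\}$, with absolute values taken entrywise, project $|d|$ onto $P$ and restore the signs. Gains and supports are preserved, so Theorem 10 applies.

### 4.2 Fractional Hypergraph Matching

**Corollary 11.** Fix $k,r,\epsilon$. Consider a hypergraph with $m$ vertices and $n$ edges, each of size at most $r$ and weight at least 1. In the model of Section 3, $O(m\log^{2^r+4}n)$ words per core suffice to find a fractional matching whose expected weight is at least $1-\epsilon$ times the fractional optimum. For $k=1$ this is a one-pass algorithm for random-order streams.

### 4.3 Equality Constraints

The next corollary covers the Birkhoff polytope and its multi-index analogues, with approximate feasibility.

**Corollary 12.** Fix $k,r,\epsilon$. For a normalized input, let $\bar v$ be the projection onto $\{v\ge0\mid Av=b\mathbf 1\}$, assumed nonempty. In the model of Section 3, $O(m\log^{2^r+3}n)$ words per core suffice to find $\hat v\in P$ with $E\,g(\hat v)\ge g(\bar v)-\epsilon m$ and $E\|A\hat v-b\mathbf 1\|_1\le3\epsilon m$.

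## 5 Conclusion

Exact screening by local projection fails for overlapping simplices. Approximate screening remains possible for every fixed overlap and every fixed number of cores, with memory nearly proportional to the sparsity of the solution. Our constants are enormous and our local running time is exponential, so we report no experiments. We leave open whether polynomial time is achievable, and whether the relative guarantee extends to budgets of widely different magnitudes.

## Appendix A: Mathematical Proofs

We use the Chernoff bound in this form: a sum of independent $[0,1]$ variables with mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$. The *mass* of a nonnegative vector is the sum of its coordinates.

**Proof of Proposition 1.** Part (a) holds because every column has a coefficient of at least 1, while $b,d_i\le1$. Part (b) is Lagrangian duality over $y\ge0$. Truncating $y_j$ at 1 is harmless, since all items using row $j$ remain satisfied. Part (c) follows from the optimality condition $(d-v^*)^T(v-v^*)\le0$. ∎

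**Proof of Lemma 2.** (a) For each screened $i\notin B$, remove $x_i$ and add $x_i$ to each bound, with multiplicity, in a collection attaining $\ell_T(a_i)$. No load increases and the gain does not decrease. Then delete the unscreened items outside $B$.

(b) Let $H(X)$ be the set of entries with $x_i>\epsilon$. There are at most $qm$ of them. Take $\tau$ from Proposition 1(b), and set $y_j:=\min\{1,\epsilon\lceil q\tau_j\rceil+\epsilon\}$. Every item outside $H(X)$ has $d_i\le a_i^T\tau+\epsilon$, so $y$ satisfies it. For each item of $Y\cap H(X)$, increase $y$ to 1 on one of its rows. Now $y\ge\tau$ and $\mathbf 1^T(y-\tau)\le2\epsilon m+|Y\cap H(X)|$. Evaluating the dual of $X\cup T$ at $y$ gives the claim. ∎

**Proof of Proposition 3.** For an integer $h\ge r$, set
$$\beta_1:=q,\qquad\beta_p:=5qh\beta_{p-1}^2,\qquad\theta_p:=h\beta_p,\qquad K:=\beta_r.$$
Then $5qhK=(5q^2h)^{2^{r-1}}$.

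*Basic properties.* The function $\ell$ is superadditive, and raising $z$ affects it only on columns $a\ge z$. A column $a$ of size at least two is live exactly when its largest recorded value exceeds every $\ell(z)+\ell(a-z)$ over proper splits. Hence it is live just after being raised, and cannot become live otherwise. It ceases to be live only when a smaller column $z\le a$ is raised.

All recorded values are multiples of $\epsilon$ and are at most 1. Indeed, a column is raised only when its $\ell$-value is below some $d_i$ or below the recorded value of a live column. Each column is therefore raised at most $q$ times.

*Degrees.* We claim that, for $p\ge2$, each row $j$ is always used by at most $2\theta_{p-1}$ live columns of size $p$. Just before a step that raises columns of size $p$, the pair $(e_j,p)$ is not crowded, by the order of selection. So fewer than $\theta_{p-1}$ such columns use $j$. The step raises either one column, or the remainders $a-z$ for a pair $(z,p+|z|)$. In the second case $(z+e_j,p+|z|)$ is not crowded, by maximality of $|z|$. Thus fewer than $\theta_{p-1}$ remainders use $j$, which proves the claim.

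*Part (a).* At any time, let $N_p$ count the raises of size $p$. Then $N_1\le qm$. For $p\ge2$, at most $2\theta_{p-1}m$ columns of size $p$ are live. Each raise of a smaller column ends the liveness of at most $2\theta_{p-1}$ of them. Hence
$$N_p\le2q\theta_{p-1}(m+N_1+\dots+N_{p-1}).$$
By induction $N_1+\dots+N_p\le\beta_pm$. This proves (a) for any advice.

*The family $\Sigma$.* At most $Km$ bits are read. A bit 1 with remainders of size $p$ causes at least $h\beta_p$ raises of that size. So at most $rm/h$ ones are read. Let $\Sigma$ contain the strings of length $Km$ with at most $rm/h$ ones. Then
$$\ln|\Sigma|\le\frac{rm}h\ln\frac{eKh}r\le\frac{rm}h\,2^{r-1}\ln(5q^2h).$$
This is at most $\eta m$ for some $h=O_{r,q}(\eta^{-2})$, which gives the stated bound on $K$.

*Part (b).* While $y$ satisfies $T$, we have $\ell(a)\le a^Ty$ for all $a$. Both sides are multiples of $\epsilon$, so a raise preserves satisfaction whenever this inequality is strict. It is strict for an unscreened item of $Y$.

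At a crowded pair $(z,p)$, choose bit 0 if $\ell(z)<z^Ty$. Otherwise $\ell(z)=z^Ty$, and every live $a\ge z$ of size $p$ has
$$(a-z)^Ty\ge\ell(a)-\ell(z)>\ell(a-z),$$
so choose bit 1. Padded with zeros, these bits form a member of $\Sigma$.

*Part (c).* Fix $\sigma$ and reveal membership in $Y$ along the list $X$. Let $Z$ be the sum of $p_i$ over the items that are unscreened when their turn comes. Let $N$ be the number of these items that lie in $Y$. Each causes a raise, so $N\le Km$.

Since $e^{p/2}(1-p/2)\le1$, successive conditioning gives $E[e^{Z/2}2^{-N}]\le1$. Thus $\Pr(Z>6Km)\le e^{-3Km}2^{Km}\le e^{-2m}$. An item that is unscreened at the end was also unscreened at its turn. A union bound over $\Sigma$ finishes the proof. ∎

**Proof of Proposition 4.** It suffices to obtain error $5\epsilon m$. All constants below depend only on $r,\epsilon,\delta,\Delta$. For a set $Z$ of rows, let $X(Z)$ be the items using some row of $Z$, and let $X[Z]$ be the items using only rows of $Z$.

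*Step 1: a local formula.* Let $D:=\lceil rq\Delta\rceil$, and let $V$ be the set of rows used by at most $D$ items. At most $\epsilon m$ rows lie outside $V$, so passing to $X[V]$ costs at most $\epsilon m$. Subtracting $\epsilon x_i^2/2$ from the gain of each bound costs at most $\epsilon m$ more. For $Z\subseteq V$, the modified value of $X[Z]$ is the minimum over $[0,1]^Z$ of
$$G_Z(y):=b\sum_{j\in Z}y_j+\sum_{i\in X[Z]}\frac{(d_i-a_i^Ty)_+^2}{2\lambda_i},$$
where $\lambda_i=1$ for entries and $\lambda_i=\epsilon$ for bounds.

The gradient of $G_Z$ has Lipschitz constant at most $\Gamma:=qr^2D$. Projected gradient descent from $0$ with step $1/\Gamma$ has error at most $\Gamma m/(2I)$ after $I$ steps (Beck and Teboulle 2009, Theorem 3.1). Take $I:=q\Gamma$, and let $\Psi(Z)$ be the resulting value of $G_Z$. Then $|\Psi(V)-F(X)|\le3\epsilon m$.

Define $\alpha(Z):=\sum_{Z'\subseteq Z}(-1)^{|Z\setminus Z'|}\Psi(Z')$, so that $\Psi(V)=\sum_{Z\subseteq V}\alpha(Z)$ and $\alpha(\emptyset)=0$. The alternating sum annihilates any function of $Z'$ that ignores some row of $Z$. This has two consequences.

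- $\Psi$ is additive over components, so $\alpha(Z)=0$ unless $X[Z]$ connects $Z$.
- Each row term or item term of $\Psi(Z')$ depends only on the part of $Z'$ in a ball of radius $I+1$, where rows are adjacent if they share an item of $X[V]$. So $\alpha(Z)=0$ if $|Z|>t_0:=(rD+1)^{I+1}$.

For a list $Y$ of items meeting $Z$, let $\phi(Z,Y)$ be $\alpha(Z)$ computed from $Y[Z]$, provided that $1\le|Z|\le t_0$, that $Y[Z]$ connects $Z$, and that each row of $Z$ is used by at most $D$ items of $Y$. Otherwise set $\phi(Z,Y):=0$. Then
$$\Psi(V)=\sum_Z\phi(Z,X(Z)).$$
Moreover $|\phi|\le M$ for a constant $M$, and $\phi(Z,Y)\neq0$ implies $|Z|,|Y|\le t:=t_0D$.

*Step 2: detecting that nothing is missing.* For every $\zeta>0$ there is a finitely supported $\psi:\mathbb Z_{\ge0}\to\mathbb R$ such that
$$\big|E\,\psi(\mathrm{Bin}(N,\delta))-\mathbf 1[N=0]\big|\le\zeta(N+t+1)^{-2t}\quad\text{for all }N\ge0.\tag{2}$$
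To see this, consider the sequences $N\mapsto(N+t+1)^{2t}\Pr(\mathrm{Bin}(N,\delta)=j)$ for $j\ge0$. They lie in the space $c_0$ of null sequences. Suppose that a summable sequence $(\mu_N)$ annihilates all of them. Then $\sum_N\mu_N(N+t+1)^{2t}z^N$ is analytic for $|z|<1$ and vanishes with all its derivatives at $1-\delta$. Hence $\mu=0$. By the Hahn–Banach theorem the sequences span a dense subspace of $c_0$, which gives (2).

*Step 3: the estimator and its bias.* Define
$$\hat F(S):=\sum_Z\ \sum_{Y\subseteq S(Z)}\delta^{-|Y|}\phi(Z,Y)\,\psi(|S(Z)|-|Y|).$$
Its expectation at $S=X_\delta$ is
$$\sum_Z\ \sum_{Y\subseteq X(Z)}\phi(Z,Y)\,E\,\psi(\mathrm{Bin}(|X(Z)|-|Y|,\delta)).$$
For each $Z$, at most $(1+|X(Z)|)^t$ sets $Y$ contribute. By (2), the expectation differs from $\Psi(V)$ by at most $\zeta M\sum_Z(1+|X(Z)|)^{-t}$, where $Z$ ranges over sets of at most $t$ rows connected by $X$.

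To bound this sum, start from a uniform row. Repeatedly choose a uniform item meeting the current set, if there is one, and add a uniform row of that item. After $|Z|-1$ steps the current set equals $Z$ with probability at least $m^{-1}(r(1+|X(Z)|))^{-t}$. Summing separately for each size gives $\sum_Z(1+|X(Z)|)^{-t}\le tr^tm$. Choose $\zeta:=\epsilon/(Mtr^t)$. The bias is then at most $\epsilon m$.

*Step 4: concentration.* The term of $Z$ in $\hat F(S)$ vanishes unless $S$ connects $Z$, $|Z|\le t$ and $|S(Z)|\le t+\max\operatorname{supp}\psi$. So each term is bounded by a constant, and each row lies in a bounded number of nonzero terms. Inserting or deleting one item therefore changes $\hat F$ by at most a constant. McDiarmid's inequality, applied to at most $\Delta m$ inclusion indicators, bounds the probability of a deviation above $\epsilon m$ by $2e^{-cm}$. ∎

**Proof of Theorem 5.** The samples in line 1 can be generated from $X_\delta$. Each item needs an independent pattern of memberships in the $2J$ samples, and this pattern is nonempty with probability at most $2J\delta'\le\delta$. Give each sampled item each nonempty pattern with $1/\delta$ times its required probability.

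Set $\Delta_1:=1$. Given $\Delta_t$, take the estimator and the constant $c_t\le1$ of Proposition 4 for $(\epsilon,\delta',\Delta_t)$. Take $\Sigma_t$ and $K_t$ from Proposition 3 with $\eta=c_t/2$, and set $\Delta_{t+1}:=\Delta_t+7K_t/\delta'$. Outside an event of probability $Ce^{-cm}$, the following hold in every phase $t$.

1. At the start, $|B|+|Q|\le\Delta_tm$. This follows from Proposition 3(a) and (c).
2. All estimates are within $\epsilon m$. Indeed, condition on earlier phases and on $Y_t$. There are at most $e^{c_tm/2}$ fixed instances to test, each with at most $\Delta_tm$ items.
3. $|Y_t\cap H(X)|\le\epsilon m$, by the Chernoff bound.

By Lemma 2(b) and Proposition 3(b), each phase has a string $\sigma$ with $F(B\cup T_\sigma^Q)\le F(X\cup T_\sigma)\le F(X)+3\epsilon m$. So $e_t\le F(X)+4\epsilon m$ for every $t$.

For the lower bound, let $x$ be optimal for $X$ and consider
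$$\Pi:=\sum_{i\in X}x_i\big(\mathbf 1[i\in B]+|\{z\in Q\mid z\le a_i\}|\big)\le2^rm.$$
Let $\sigma$ be the chosen string, and let $i\notin B$ be unscreened by $T_\sigma^Q$. Either $T_\sigma$ does not screen $i$, and $i$ joins $B$, or $T_\sigma$ has a column $z\le a_i$ outside $Q$, and $z$ joins $Q$. By Lemma 2(a), the phase increases $\Pi$ by at least $F(X)-F(B\cup T_\sigma^Q)$. In some phase the increase is at most $2^rm/J=\epsilon m$. That phase has $e_t\ge F(X)-2\epsilon m$. ∎

**Proof of Proposition 6.** Let $X$ be the entries of core 1, with multipliers $\tau$. Call $i$ *rejected* if it vanishes in the projection restricted to $X\cup\{i\}$, and let $p_i$ be the probability that it is not rejected. Entry $i$ survives with probability $p_i$. Writing $g_i:=d_iv_i^*-(v_i^*)^2/2$ and restricting $v^*$ to the survivors gives $E\,g(\hat v)\ge\sum_ip_ig_i$.

If $i$ is rejected, the multipliers for $X\cup\{i\}$ are also multipliers for $X$. They therefore equal $\tau$, and $d_i\le a_i^T\tau$. Hence adding all rejected entries to $X$ leaves the projection unchanged. Restricting $v^*$ to these entries gives $E\,g(\hat v)\ge E\,F(X)\ge\sum_i(1-p_i)g_i$. Average the two inequalities. ∎

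**Proof of Proposition 7.** Let $t:=\lceil12q\ln n\rceil$ and index the rows by $[t]\times[2q]$. Two random words in $[2q]^t$ agree in more than $\epsilon t$ positions with probability at most $e^{-\epsilon t/6}\le n^{-2}$. So there are row sets $S_1,\dots,S_{n-1}$ of size $t$ whose pairwise intersections have size at most $\epsilon t$.

For $i<n$, let $a_i$ indicate the complement of $S_i$. Let $a_n$ indicate $S_I$, where $I$ is uniform. Take $d=\mathbf 1$ and $b=\epsilon$.

The projection is $v_I^*=v_n^*=\epsilon$, with zeros elsewhere. To verify this, spread total pivot $1-\epsilon$ uniformly on $S_I$, and the same amount uniformly on its complement. Every other column then has $a_i^T\tau\ge2(1-\epsilon)^2\ge1$. Thus $F^*=2\epsilon-\epsilon^2$.

Summing the constraints in $S_I$ shows that every feasible $v$ has $\sum_{i\ne I}v_i\le\epsilon/(1-\epsilon)$. Entry $I$ shares a core with entry $n$ with probability $1/k$. The other cores keep at most $kcn$ entries, chosen independently of $I$. For $c=\epsilon/(2k)$, entry $I$ therefore survives with probability at most $1/k+\epsilon$. For some value of $I$,
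$$\frac{E\,g(\hat v)}{F^*}\le\frac{(1-\epsilon)^{-1}+1/k+\epsilon}{2-\epsilon}.$$
The right side tends to $\frac12+\frac1{2k}$ as $\epsilon\to0$, so it remains only to decrease $\epsilon$. ∎

**Proof of Proposition 8.** Let $U$ be the set of entries not yet seen by the core. In each phase, let $B:=\{i\in U\mid w_i=1\}$, evaluated at the start of the phase. Then $S$ is a $\delta$-sample of $B$.

*Accuracy.* Condition on the history before a phase, and on the owners, arrival times and labels of all entries outside $B$. The set $S$ is still a $\delta$-sample of $B$. The lists $Y$ of this phase never meet $B$. So every possible sequence of at most $L$ chosen strings now determines its last set $T_\sigma$.

There are at most $Le^{\eta Lm}=Le^{cm/2}$ such sequences. Draw the estimator's coins in advance for each one. By Theorem 5 and a union bound, every estimate in the phase is within $4\epsilon m$ of $F(B\cup T_\sigma)$, except with probability $CLe^{-cm/2}$. We call Algorithm 2 with accuracy $\epsilon/4$, taking $c$ for that accuracy, so the error is at most $\epsilon m$.

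*Memory.* Given the history before a round, each $i\in U$ with $w_i<1$ enters $Y$ independently with probability $w_i\delta/L$. By Proposition 3(c), the round increases $\sum_{i\in U}w_i$ by at most $6KmL/\delta$, except with probability $e^{-m}$. The initial weight is at most 1, so throughout
$$\sum_{i\in U}w_i\le W:=1+12qKL^2m/\delta.$$
By the Chernoff bound, each window, and the period after training, keeps at most $2W$ entries, except with probability $e^{-m}$. There are $O(L)$ windows and $K=O(L^{2^r})$. The kept entries, stored bounds and workspace thus take $O(mL^{2^r+3})$ words.

*An upper bound for each round.* At the start of a round, let $X:=B\cup\{i\in U\mid\xi_i\le w_i\}$. Weights only increase, so $X\subseteq R$. Condition on the history and on all labels. Then $X$ is fixed, $Y\subseteq X$, and $|Y\cap H(X)|$ has mean at most $qm\delta\le\epsilon m/2$. It is at most $\epsilon m$ except with probability $e^{-\epsilon m/6}$.

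By Lemma 2(b) and Proposition 3(b), some $\sigma$ has $F(B\cup T_\sigma)\le F(X)+3\epsilon m$. The set $T$ that is stored therefore satisfies
$$F(B\cup T)\le F(R)+5\epsilon m.\tag{3}$$

*A lower bound for some round.* Charge entry $i$ in a round if it had $w_i<1$ at the start of the phase and the stored set does not screen it. Before the last phase in which $i$ is charged, it has been charged fewer than $L$ times. So it is charged at most $2L$ times in all. There are $2qL$ rounds, so in some round the charged entries have $v^*$-mass at most $\epsilon m$.

Each entry arrives during training independently with probability at most $4q\delta=\epsilon^2/(2k)$. These arrivals have $v^*$-mass at most $\epsilon m$, except with probability $e^{-\epsilon m/6}$. An unscreened entry outside $B$ is either charged or has already arrived. In the round just identified, Lemma 2(a) gives $F(B\cup T)\ge F^*-2\epsilon m$. With (3), this yields $F(R)\ge F^*-7\epsilon m$.

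The failure probabilities total $O(L)e^{-\Omega(m)}$, which is at most $\epsilon$ when $m\ge C_0L$. ∎

**Proof of Theorem 9.** It suffices to obtain an error $f(\epsilon)m$ with $f(\epsilon)\to0$ as $\epsilon\to0$.

*Case 1: $m<C_0L$.* For each distinct column, each core keeps the $q$ entries of largest value, breaking ties by index. This takes $O((m+1)^r)=O(mL^{r-1})$ words, and the global top $q$ entries of each column survive. Suppose a column carries mass $\mu\le1$ in $v^*$. Spread the mass of its other entries equally over its top $q$. The linear gain does not fall, and the quadratic cost rises by at most $2\epsilon\mu$. The total loss is at most $2\epsilon m$.

*Case 2: $m\ge C_0L$.* Run Algorithm 3. A core that exceeds its memory bound stops and keeps nothing. Since $F^*\le m$, this costs at most $k\epsilon m$ in expectation, and we may analyze the unstopped algorithm.

Let $R^h$ be the set $R$ of core $h$, and let $x^h$ be the projection restricted to $R^h$. Proposition 8 gives $E\,g(x^h)\ge F^*-8\epsilon m$. Proposition 1(c) then gives $E\|x^1-x^h\|^2\le64\epsilon m$.

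Put $x:=x^1$ and $\theta:=\sqrt\epsilon$. Call $i$ *heavy* if $x_i>\theta$. A discarded heavy entry lies outside $R^h$ for its owner $h$, so $x_i^h=0$. The expected mass of such entries is at most
$$\theta^{-1}\sum_hE\|x-x^h\|^2\le64k\theta m.$$

Now condition on the training of core 1 and on all labels, which fixes $x$. Training ends by time $1/2$. So each entry unseen at that point belongs to core 1 independently, with a common probability $\pi\ge1/(2k)$. For unseen entries that are not heavy, set $z_i:=x_i/\pi$ if core 1 owns $i$, and $z_i:=0$ otherwise. For all other entries set $z_i:=x_i$.

Then $Ez=x$ and $\operatorname{Var}z_i\le2k\theta x_i$, so $E\,g(z)\ge g(x)-k\theta m$. Each row load has mean at most $b$ and variance at most $2kr\theta$. The expected total excess over the budgets is thus at most $m\sqrt{2kr\theta}$.

Remove this excess, which requires removing at most the same mass, and delete the discarded heavy entries. The result is feasible and supported on the survivors. Hence
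$$F^*-E\,g(\hat v)\le\big((8+k)\epsilon+65k\theta+\sqrt{2kr\theta}\big)m.\qquad∎$$

**Proof of Theorem 10.** With $\epsilon=1/q$, we prove a ratio $1-C'r^2\epsilon$ for an absolute constant $C'$. Increasing $q$ then gives the theorem. We may assume $d_{\max}>0$. A projection restricted to any set of entries with positive values has $x_i\le d_i$. So each of its terms has gain at least $d_ix_i/2$. This applies in particular to a best $s$-sparse point.

*Memory.* A group needs no storage before its first entry arrives. By line 2, a core maintains $O(\log n)$ groups at any time. Within a group the values $m'$ sum to $O(s)$. Theorem 9 gives the bound.

*Discarded entries.* Line 1 removes an $\epsilon$ fraction of $F_s$ in expectation. Using the largest entry alone gives $F_s\ge d_{\max}\min\{d_{\max},1\}/(2r)$. Entry $i$ contributes at most $d_i\min\{d_i,1\}$. So the groups with $\gamma\le d_{\max}/(2rnq)$ contribute at most $\epsilon F_s$ in total. We ignore these groups; no core abandons any other.

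*One group.* If line 3 applies, all values in the group are at least $q$, both before and after rescaling. Since feasible coordinates are at most 1, both gains lie within a factor $1-\epsilon$ of their linear parts, which are proportional. Line 3 thus costs a factor at most $(1-\epsilon)^2$, and we may assume $\gamma\le q\Lambda$.

Let $x$ be the best $s$-sparse point supported on a nonempty group, and let $\mu$ be its mass. Then
$$x_i\le\nu,\qquad\frac{\nu}{2r\Lambda^2}\le\mu\le s\nu,\qquad g(x)\ge\frac{\nu\mu}{2\Lambda}.\tag{4}$$
The lower bound on $\mu$ follows from $\gamma\mu\ge g(x)$ and the single-entry bound above. Also $\nu\le\beta\le2q^2\nu$, and $\nu\le\epsilon^2\beta$ whenever $\kappa>1$.

Let $m'\ge1$ be the least power of two that is at least $q\mu/\nu$. Then $m'\le2qs$. Every point feasible for the buckets is feasible for the original rows, since $\kappa\beta=1$.

Consider the copy of row $j$ chosen by entry $i$. If $\kappa=1$, its load under $x$ is at most $\beta$. Otherwise $i$ contributes at most $r\nu$, and the other entries contribute a load with mean at most $\beta$ and variance at most $r\nu\beta$. In both cases the expected excess over $\beta$ is at most $2r\epsilon\beta$. Hash collisions add expected load at most $r\mu/m'\le r\epsilon\beta$.

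So the relative excess $o_{ij}:=(\text{bucket load}/\beta-1)_+$ has mean at most $3r\epsilon$. The point $x_i':=x_i/(1+\sum_jo_{ij})$, with $j$ ranging over the rows of $i$, is feasible for the buckets. By concavity of each term, $E\,g(x')\ge(1-3r^2\epsilon)g(x)$.

Condition on the copies and the hash function, which are independent of the partition and order. Normalize by $u:=\max\{\gamma,\beta\}=O_{q}(\nu)$. Theorem 9 with accuracy $\epsilon'$ loses at most $\epsilon'u^2m'$. By (4) we have $m'\nu=O_{r,q}(\mu)$, so this loss is $O_{r,q}(\epsilon')g(x)$. Choose $\epsilon'$ to make it at most $\epsilon g(x)$.

*Combining groups.* Return to the original values, and let $z^G$ be the projection restricted to the survivors of group $G$. The preceding steps give $E\sum_Gg(z^G)\ge(1-(3r^2+5)\epsilon)F_s$.

Add these vectors in decreasing order of scale, each time lowering the new vector just enough to restore feasibility. The mass removed from $z^G$ is at most $r\sum_{G'>G}\|z^{G'}\|_1$, and each unit costs at most $\gamma_G$. For fixed $G'$ we have $\sum_{G<G'}\gamma_G\le2\epsilon\gamma_{G'}/\Lambda$. The total loss is therefore at most
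$$2r\epsilon\sum_{G'}\frac{\gamma_{G'}}\Lambda\|z^{G'}\|_1\le4r\epsilon\sum_{G'}g(z^{G'}).$$
This proves the gain bound. The distance bound follows from Proposition 1(c). ∎

**Proof of Corollary 11.** Let $A$ be the incidence matrix and $d$ the weight vector. Set $b=\epsilon$ and $s=m$. On $P$ we have $(1-\epsilon)d^Tv\le g(v)\le d^Tv$. An optimal basic fractional matching has at most $m$ nonzeros. By Theorem 10, $\hat v/\epsilon$ has expected weight at least $(1-\epsilon)^2$ times the optimum. Replace $\epsilon$ by $\epsilon/2$. ∎

**Proof of Corollary 12.** Replace $d$ by $d+qA^T\mathbf 1$. On $P$ the new gain equals $g(v)-q\|Av-b\mathbf 1\|_1+qbm$. Normalize by $1+qr$ and apply Theorem 9 with accuracy $\epsilon/(1+qr)^2$. This gives
$$E\big[g(\hat v)-q\|A\hat v-b\mathbf 1\|_1\big]\ge g(\bar v)-\epsilon m.$$
Both claims follow, since $-m/2\le g\le m$ on $P$. ∎
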